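# Which Structural Equations Entail a Vanishing Tetrad?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Extended Trek Separation Theorem (Spirtes, 2013) shows that a rank constraint tolerates arbitrary non-linearity above a choke set, provided that the model is linear below it. I ask whether a fixed system of equations can entail a rank constraint in any other way, and I answer the question for vanishing tetrads. Analytic equations entail a vanishing tetrad for all independent error distributions if and only if they can be rewritten to be linear below a single choke variable, possibly with random loadings. Polynomial equations with Gaussian errors have exactly two further ways of doing so. One is the familiar consequence of Stein's lemma, and the other is a quadratic family that is non-linear on both sides of the tetrad. For sextads, linearity below choke sets is not necessary.

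## 1 INTRODUCTION

Vanishing tetrad differences are the evidence from which algorithms such as BuildPureClusters (Silva et al., 2006) infer that measured indicators have a latent common cause. To interpret that evidence, one needs to know everything that could produce it, other than a coincidence among parameter values.

For linear models this is known. The Tetrad Representation Theorem (Spirtes et al., 2001) says that a graph entails a vanishing tetrad exactly when it has a choke point, and Sullivant et al. (2010) generalized this to all ranks. Silva and Scheines (2005) allowed non-linear relations among the latent variables. Spirtes (2013) showed that a model need only be linear and acyclic between the choke sets and the indicators.

More recent work on non-linear measurement changes the constraint. Ying et al. (2025) give non-linear examples in which tetrads do and do not vanish, and then replace covariances by bridge functions. Prashant et al. (2025) use the rank of the Jacobian of a regression function, and Li et al. (2026) use the rank of a cross-Hessian of the log-density.

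These results do not say which non-linear equations make an ordinary tetrad vanish. In particular, the converse stated by Spirtes (2013) concerns graphs: if a graph lacks small choke sets, then *some* equations with that graph violate the constraint. Suppose instead that the equations are fixed and only the error distributions vary, as when one test is given to different populations. Two questions arise:

- If a tetrad vanishes in every population, must the equations be linear below some choke variable?
- Does the answer change if the errors are Gaussian, as they are in Spirtes's simulations?

I answer the first question for analytic equations and the second for polynomial equations. The graph is unrestricted, and the equations are not assumed to be generic.

Section 2 gives the definitions. Section 3 states the representation theorem for arbitrary errors, and shows that it fails for sextads. Section 4 discusses faithfulness and states the Gaussian classification. Section 5 lists open questions. The main proofs are in the Appendix.

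## 2 STRUCTURAL EQUATION MODELS

A structural equation model (SEM) writes each substantive variable as a function of its parents in a directed graph and an error. The errors $\varepsilon_1,\dots,\varepsilon_n$ are real valued and jointly independent. Let $\mathbf A$ and $\mathbf B$ be vectors of substantive variables. The *tetrad differences* between them are the $2\times2$ minors of $\operatorname{cov}(\mathbf A,\mathbf B)$, and they all vanish exactly when that matrix has rank at most 1.

A *trek* from $\mathbf A$ to $\mathbf B$ is a pair of directed paths with a common source, the first ending in $\mathbf A$ and the second in $\mathbf B$. The pair $(\mathbf{C_A};\mathbf{C_B})$ *t-separates* $\mathbf A$ from $\mathbf B$ if in every trek the first path meets $\mathbf{C_A}$ or the second meets $\mathbf{C_B}$.

Let $\mathbf D$ consist of the vertices outside $\mathbf{C_A}$ that lie on directed paths from $\mathbf{C_A}$ to $\mathbf A$. Suppose that each member of $\mathbf D$ lies on no cycle, and is a linear function of its parents in $\mathbf D\cup\mathbf{C_A}$ plus an arbitrary function of its other parents and its error. If the same holds for $\mathbf{C_B}$ and $\mathbf B$, the SEM is *linear acyclic (LA) below the choke sets*.

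**Theorem 1 (Spirtes, 2013):** If $(\mathbf{C_A};\mathbf{C_B})$ t-separates $\mathbf A$ from $\mathbf B$, and the SEM is LA below these sets, then $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le\#\mathbf{C_A}+\#\mathbf{C_B}$.

I assume that the SEM has a reduced form
$$\mathbf A=F(\varepsilon),\qquad \mathbf B=G(\varepsilon),$$
with $F$ and $G$ real analytic on $\mathbb R^n$. This holds for acyclic SEMs with analytic equations. It also holds for cyclic ones that have a unique solution, with non-singular Jacobian, for every value of the errors. The SEM is *polynomial* if $F$ and $G$ are polynomials.

An error is *shared* if both $F$ and $G$ depend on it. It is *private* to $\mathbf A$ if only $F$ depends on it, and likewise for $\mathbf B$. I discard all other errors. I also assume that some error is shared, since otherwise $\operatorname{cov}(\mathbf A,\mathbf B)=0$.

Let $\bar F$ and $\bar G$ be the functions of the shared errors obtained by integrating out the private ones. Since $\mathbf A$ and $\mathbf B$ are independent given the shared errors,
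$$\operatorname{cov}(\mathbf A,\mathbf B)=\operatorname{cov}(\bar F,\bar G).\tag{1}$$

A *location-scale family* consists of the distributions $\varepsilon_i=\mu_i+\sigma_i\xi_i$, where the $\xi_i$ are fixed independent variables with mean 0 and variance 1. The family is *admissible* if

- the support of each $\xi_i$ has at least three points, and
- either all $\xi_i$ are bounded, or the SEM is polynomial and all moments of the $\xi_i$ are finite.

The error $\varepsilon_i$ is *skewed* if $E\xi_i^3\ne0$. When errors enter the equations additively, varying $\mu$ amounts to varying the intercepts.

In an admissible family, the covariances are analytic functions of $(\mu,\sigma)\in\mathbb R^{2n}$. So a rank constraint that holds on a set of positive Lebesgue measure holds for all $(\mu,\sigma)$, including values at which some $\sigma_i=0$.

## 3 A NON-LINEAR TETRAD REPRESENTATION THEOREM

Let $P$ index the errors private to $\mathbf A$. Say that $\mathbf A$ *has a linear choke variable* if, for some $S\subseteq P$,
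$$\mathbf A=\lambda(\varepsilon_S)\,C+h(\varepsilon_P).\tag{2}$$
Here $\lambda$ and $h$ are analytic and vector valued, and $C$ is a scalar analytic function of the shared errors and $\varepsilon_{P\setminus S}$. The definition for $\mathbf B$ is symmetric.

The variable $C$ need not be a vertex of the original graph. It might be the product of two latent variables, for example. The loadings $\lambda$ may be random, but they are independent of $(C,\mathbf B)$.

**Theorem 2:** Fix an SEM with analytic reduced form, and an admissible family in which at least one shared error is skewed. The following are equivalent.

(a) $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le1$ for all independent error distributions under which $\mathbf A$ and $\mathbf B$ have finite variances.

(b) $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le1$ for a set of values of $(\mu,\sigma)$ of positive measure.

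(c) $\mathbf A$ or $\mathbf B$ has a linear choke variable.

When $\lambda$ is constant, (2) is an instance of Theorem 1. To see this, treat the errors as exogenous vertices, add the vertex $C$, and draw the graph of (2) together with $\mathbf B=G(\varepsilon)$. Then $(\{C\};\varnothing)$ t-separates $\mathbf A$ from $\mathbf B$, and the model is LA below it. Thus, up to rewriting the equations, random loadings are the only way of entailing a tetrad that Theorem 1 omits.

Even this possibility disappears if $F$ is a function of the shared errors plus a function of the private errors. In that case one can freeze the private errors in the first term of (2) and absorb the difference into $h$.

The corresponding statement for rank 2 is false. Let $x,y$ be independent errors, and let
$$\mathbf A=(x,\;y,\;xy),\qquad \mathbf B=(x+y,\;x^2,\;y^2).$$
The third row of $\operatorname{cov}(\mathbf A,\mathbf B)$ is $Ey$ times the first row plus $Ex$ times the second. So the determinant, or *sextad*, vanishes for all distributions. There are no private errors to supply random loadings.

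Now suppose that $\mathbf A=\Lambda_A\mathbf{C_A}+f$ and $\mathbf B=\Lambda_B\mathbf{C_B}+g$, where $f$ and $g$ depend on disjoint sets of errors. If $f$ or $g$ is constant, three choke variables are needed. Otherwise each depends on one error. Modulo functions of one error, the components of $\mathbf A$ span two dimensions, and so do those of $\mathbf B$. Then four choke variables are needed. Hence no choke sets of total size two account for this sextad.

## 4 FAITHFULNESS

The argument for rank-faithfulness in Spirtes (2013) varies the equations over a family that contains all linear equations. For tetrads, Theorem 2 shows that the equations need not vary at all. However they have been tuned, either they have a linear choke variable, or some tetrad is non-zero for almost every location and scale of the errors. A single skewed shared error is enough.

The skewness cannot simply be dropped. The next theorem lists the exceptions for Gaussian errors.

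**Theorem 3:** Fix a polynomial SEM with Gaussian errors. Then $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le1$ for all means and variances of the errors (equivalently, for a set of positive measure) if and only if one of the following holds.

(a) $\mathbf A$ or $\mathbf B$ has a linear choke variable.

(b) For almost all means and variances of the private errors, and after exchanging $\mathbf A$ and $\mathbf B$ if necessary, either
$$\bar F=\gamma(M),\qquad \bar G=V,\tag{3}$$
or
$$\bar F=\gamma(K^2+M),\qquad \bar G=U+KV.\tag{4}$$
Here $\gamma$ is a vector of univariate polynomials, $K,M$ are scalar affine functions of the shared errors, and $U,V$ are vector-valued affine functions of them. In (4), the pairs $(K,U)$ and $(M,V)$ depend on disjoint sets of errors.

Form (3) covers models that are linear and Gaussian *above* a choke variable and non-linear below it. Its sufficiency is a well-known consequence of Stein's lemma (Stein, 1981; Brillinger, 1982).

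To my knowledge, form (4) is new. A small example is
$$L=x^2+y,\qquad \mathbf A=(L,\;L^2),\qquad \mathbf B=(x,\;xy),$$
to which independent measurement errors may be added. If $x\sim N(\mu,t)$ and $y\sim N(\nu,s)$, then
$$\operatorname{cov}(\mathbf A,\mathbf B)=\begin{pmatrix}\mu\\ 2\mu(\mu^2+3t+\nu)\end{pmatrix}\begin{pmatrix}2t& s+2\nu t\end{pmatrix}.$$
The tetrad vanishes for all four parameters, although both sides are non-linear. By Theorem 2, it is almost never zero in an admissible family in which $x$ or $y$ is skewed. Simulations with Gaussian errors can therefore show vanishing tetrads that survive every change of means and variances, yet are not entailed by the equations.

## 5 OPEN QUESTIONS

I have shown that linearity below a choke variable, with random loadings allowed, is necessary for analytic equations to entail a vanishing tetrad. I have also found all Gaussian exceptions among polynomial equations. I do not know whether analytic equations admit further Gaussian exceptions.

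Without analyticity there are other mechanisms. If $\mathbf A$ is zero whenever a latent variable is negative, and $\mathbf B$ is zero whenever it is not, then $\operatorname{cov}(\mathbf A,\mathbf B)=-E\mathbf A\,E\mathbf B^T$ always has rank at most 1. A classification for measurable equations remains open.

So does a classification for sextads. A classification for all ranks would have to cover $\mathbf A=N(z)x$, $\mathbf B=x$, where $x,z$ are vectors of errors and $N$ is a square matrix of linear forms. It would therefore include Edmonds's (1967) problem of recognizing when $\det N(z)$ vanishes identically.

## 6 APPENDIX

Subscripts on $F$, $G$ and $C$ denote partial derivatives, and bracketed superscripts denote components. For $u,v\in\mathbb R^2$, let $u\wedge v=\det(u,v)$. A map is *flat* if its image lies in a line.

I repeatedly use the fact that a product of analytic functions on a connected open set vanishes identically only if one factor does. Expectations are expanded as Taylor series in $\sigma$ at 0. The coefficients involve only moments of $\xi$ and derivatives at $\mu$. So these expansions make sense, as formal series, for functions defined only near $\mu$.

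The proof of Theorem 2 rests on two lemmas, one for shared errors and one for private errors.

**Lemma 1:** Let $F,G:\mathbb R^n\to\mathbb R^2$ be analytic. Suppose that each depends on every variable, that neither is flat, and that $\det\operatorname{cov}(F,G)=0$ throughout an admissible family. After exchanging $F$ and $G$ if necessary:

(i) $F_i\wedge F_j\equiv0$ and $F_i\wedge F_{ii}\not\equiv0$ for all $i,j$.

(ii) For every $i$ there is a $j$ with $G_i\wedge G_j\not\equiv0$.

(iii) No error is skewed.

(iv) Suppose that $F,G$ are polynomial and the errors are Gaussian. Define rational functions $\rho_{ij}$ by $F_i=\rho_{ij}F_j$, and put $\theta_{ij}=\partial_i\log|\rho_{ij}|$. Then there are rational functions $a_i$ such that
$$G_{ii}=a_iG_i,\qquad G_{ij}=(\tfrac12a_i+\theta_{ij})G_j+(\tfrac12a_j+\theta_{ji})G_i\quad(i\ne j).\tag{5}$$

**Proof.** Put $t_i=\sigma_i^2$. By the Cauchy–Binet formula, the part of the determinant of degree 4 in $\sigma$ is
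$$\sum_{i<j}t_it_j(F_i\wedge F_j)(G_i\wedge G_j).$$
So each pair satisfies $F_i\wedge F_j\equiv0$ or $G_i\wedge G_j\equiv0$. Both conditions define equivalence relations, because no $F_i$ or $G_i$ vanishes identically. If two equivalence relations cover all pairs, one of them has a single class. Say it is the relation for $F$.

On some open set we then have $F=(C,\phi(C))$, with $C=F^{(1)}$ and $\phi$ analytic. No $C_i$ vanishes identically, and $\phi''\not\equiv0$ because $F$ is not flat. Shrink the open set so that all $C_i$ and $\phi''(C)$ are non-zero. Since $F_i\wedge F_{ii}=C_i^3\phi''(C)$, this proves (i).

If the relation for $G$ also had a single class, the same argument would give $G_1\wedge G_{11}\not\equiv0$. When only $\sigma_1$ is non-zero, the determinant is
$$\tfrac14\sigma_1^6(F_1\wedge F_{11})(G_1\wedge G_{11})\det\Gamma+O(\sigma_1^7),$$
where $\Gamma$ is the covariance matrix of $(\xi_1,\xi_1^2)$. Three support points give $\det\Gamma>0$. This contradiction proves (ii).

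Fix $\mu$ in the open set. Let $c_1,c_2$ be the linear and quadratic terms in $\sigma$ of $C(\mu+\sigma\xi)$, and define $g_1,g_2$ likewise for $G$. An invertible affine change of $F$ turns its components into $C-C(\mu)$ and
$$(C-C(\mu))^2+\beta(C-C(\mu))^3+\cdots,$$
for some constant $\beta$. The first row of the covariance matrix then has lowest term
$$w=\sum_kt_kC_kG_k.$$
The second row is
$$\operatorname{cov}(c_1^2,g_1)+\big[\operatorname{cov}(c_1^2,g_2)+\operatorname{cov}(2c_1c_2+\beta c_1^3,g_1)\big]+O(|\sigma|^5).$$
Its first term equals $\sum_i\sigma_i^3E(\xi_i^3)C_i^2G_i$. So the coefficient of $\sigma_j^2\sigma_i^3$ in the determinant is $E(\xi_i^3)C_jC_i^2\,G_j\wedge G_i$. Together with (ii), this proves (iii).

For Gaussian errors the first term is zero. By the formula for Gaussian fourth moments, the bracket equals a scalar multiple of $w$ plus
$$q=\sum_{i,j}t_it_j\,(C_iC_jG_{ij}+2C_iC_{ij}G_j).$$
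Thus $w\wedge q=0$ as a polynomial in $t$. By (ii), for almost every $\mu$ the components of $w$ are independent linear forms in $t$, and hence coprime. It follows that $q=(\sum_ib_it_i)w$ for some scalars $b_i$. Comparing coefficients gives
$$C_iG_{ii}+2C_{ii}G_i=b_iG_i,$$
$$2C_iC_jG_{ij}+2C_{ij}(C_iG_j+C_jG_i)=b_iC_jG_j+b_jC_iG_i.$$
The first equation gives $G_{ii}=a_iG_i$, with $b_i=a_iC_i+2C_{ii}$. Substitute this into the second, and use $\theta_{ij}=C_{ii}/C_i-C_{ij}/C_j$. The result is (5), which extends from the open set as an identity of rational functions. Q.E.D.

**Lemma 2:** If $\bar F$ is flat for all values of the parameters of an admissible family, then $\mathbf A$ has a linear choke variable.

**Proof.** Write $x$ for the shared errors and $z$ for the errors private to $\mathbf A$. Put $D(z,x)=F(z,x)-F(z,0)$. After reordering the components, choose $x^0$ and an open box $Q$ on which $s(z)=D^{(1)}(z,x^0)$ has no zeros. On $Q$, put
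$$u=D(z,x^0)/s,\qquad c=D^{(1)}(z,x)/s,\qquad \ell=\log|s|.$$
By hypothesis, $ED(z,x)$ and $ED(z,x^0)$ are always linearly dependent. At $\sigma=0$ this gives $D=suc$. For general $\sigma$ it then gives
$$\langle u,c\rangle:=E[s]\,E[suc]-E[su]\,E[sc]=0.$$

Join two private errors $i\neq j$ by an edge if $\partial_i\partial_j\ell\not\equiv0$. I claim that no path, even of length zero, connects an error on which $u$ depends to an error on which $c$ depends.

Suppose otherwise, and label a shortest such path $z_0,\dots,z_k$. Set the scales of all other errors to zero, and fix an $x$ with $\partial_kc\not\equiv0$. Among the variables of the path, $u$ depends only on $z_0$ and $c$ only on $z_k$. The path has no chords.

If $k\ge1$, integrating over $z_k$ gives
$$E_{z_k}\big[s\,(c-c(\mu))\big]=\sigma_k^2\,s\,\big(\partial_kc(\mu)\,\partial_k\ell+\tfrac12\partial_k^2c(\mu)\big)+O(\sigma_k^3).$$
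Constants contribute nothing to $\langle u,\cdot\rangle$. So the coefficient of $\sigma_k^2$ in $\langle u,c\rangle$ is $\partial_kc(\mu)\,\langle u,\partial_k\ell\rangle$, evaluated at $\sigma_k=0$. Hence $\langle u,\partial_k\ell\rangle=0$ there.

Among $z_0,\dots,z_{k-1}$, the function $\partial_k\ell$ depends on $z_{k-1}$ and on no other variable. We may therefore replace $c$ by $\partial_k\ell$ and $k$ by $k-1$, and repeat until $k=0$. The coefficient of $\sigma_0^2$ is then $s^2\,\partial_0u\,\partial_0c\not\equiv0$. This contradiction proves the claim.

Let $S$ be the union of the connected components that contain an error on which $u$ depends, and let $T=P\setminus S$. Then $u$ depends only on $z_S$, and $c$ only on $(z_T,x)$. Also $s$ is a function of $z_S$ times a function of $z_T$. Consequently, for any fixed $z^0\in Q$,
$$D(z,x)=D(z_S,z_T^0,x^0)\cdot\frac{D^{(1)}(z_S^0,z_T,x)}{s(z^0)}.$$
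This holds for $z\in Q$, and so everywhere by analyticity. It is (2), with $h=F(z,0)$. Q.E.D.

**Proof of Theorem 2.** Clearly (a) implies (b).

Assume (c), say for $\mathbf A$. The difference between two values of $\bar F$ is the expectation of $\lambda(\varepsilon_S)$ times an independent scalar. Either that product is almost surely zero, or both factors are integrable and the expectation is a multiple of $E\lambda$. So $\bar F$ lies almost surely on a line, and (1) gives (a).

Assume (b), so that the constraint holds for all $(\mu,\sigma)$. Let $\omega$ denote the parameters of the private errors.

Case 1: $\bar F$ is flat for all $\omega$, or $\bar G$ is flat for all $\omega$. Then Lemma 2 gives (c).

Case 2: Each is non-flat for some $\omega$. By analyticity, both are non-flat for almost all $\omega$. Both also depend on every shared error for almost all $\omega$, since each such dependence occurs for some $\omega$ with zero scales. Fix an $\omega$ with all these properties. They are preserved when $\bar F$ and $\bar G$ are composed with generic linear maps to $\mathbb R^2$. By (1) and Lemma 1(iii), no shared error is skewed, contrary to assumption. Q.E.D.

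The proof of Theorem 3 solves (5), first in two variables and then in general. Some solutions of (5) do not make the tetrad vanish, and the next lemma is used to remove them.

**Lemma 3:** Let $f:\mathbb R\to\mathbb R^2$ have polynomial components of degrees $1\le k<k'$. Let $p$ and $h$ be polynomials of degrees $d\ge1$ and $2d+1$. Suppose that $\operatorname{cov}(f,h)\wedge E[pf']=0$ under every Gaussian distribution. Then
$$(k+k'-3)(d+1)=6d\qquad\text{and}\qquad d\ne1.$$

**Proof.** Let $Y\sim N(1,s)$ and $m_j=EY^j$. Apply the hypothesis to $\tau Y$, and take the leading coefficient in $\tau$. This gives $R_k=R_{k'}$, where
$$R_k=\frac{\operatorname{cov}(Y^k,Y^{2d+1})}{k\,m_{k+d-1}}.$$
For polynomials $u,v$, the Hermite expansion gives $E[uv]=\sum_j(s^j/j!)\,E[\partial^ju]\,E[\partial^jv]$. Also $m_{j-1}/m_j=1-(j-1)s+O(s^2)$. Put $e=k-1$. Up to $O(s^3)$, we obtain
$$\frac{\operatorname{cov}(Y^k,Y^{2d+1})}{k(2d+1)s\,m_em_{2d}}=1+sed-s^2ed(e+2d-2)+\tfrac13s^2e(e-1)d(2d-1),$$
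$$\frac{m_{e+d}}{m_em_d}=1+sed-s^2ed(e+d-2)+\tfrac12s^2e(e-1)d(d-1).$$
So, apart from a factor that does not depend on $k$, $R_k$ equals
$$1+s^2d\,\big[\tfrac16e(e-1)(d+1)-ed\big]+O(s^3).$$
Equating the brackets for $k$ and $k'$ gives the first conclusion.

If $d=1$, then $(k,k')$ is $(1,5)$ or $(2,4)$. At $s=1$ the moments $m_1,\dots,m_8$ are $1,2,4,10,26,76,232,764$. These give $R_1=6\ne66/13=R_5$ and $R_2=9/2\ne24/5=R_4$. Q.E.D.

**Lemma 4:** In the setting of Lemma 1(iv), suppose that there are two variables $x,y$, and write $F_x=\rho F_y$. Then $G_{xx}=G_{yy}=0$. After exchanging $x$ and $y$ if necessary, $\rho$ is a polynomial in $x$ alone, of degree at most 1.

**Proof.** By (5), the direction of $G_x$ does not depend on $x$, and that of $G_y$ does not depend on $y$. So
$$G_x=\alpha\,v(y),\qquad G_y=\beta\,u(x),$$
where $\alpha,\beta$ are polynomials and each of $u,v$ has coprime polynomial components. Put $\Delta=v\wedge u$, which is non-zero by Lemma 1(ii). The two functions $a_i$ in (5) are $\partial_x\log|\alpha|$ and $\partial_y\log|\beta|$.

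Take the wedge product of the equation for $G_{xy}$ with $v$, and then with $u$. This shows that
$$\frac{\rho^2\alpha}{\beta^2\Delta^2}\text{ depends only on }y,\qquad \frac{\beta}{\rho^2\alpha^2\Delta^2}\text{ depends only on }x.\tag{6}$$
Multiplying, we see that $\alpha\beta\Delta^4$ is a function of $x$ times a function of $y$. By unique factorization, so are $\beta$ and $\Delta$. For $\Delta$ this is possible only if $u$ or $v$ has linearly dependent components, and is therefore constant.

By symmetry and a linear change of $G$, take $u=(0,1)$. Then
$$G=\big(g(x),\;b(x)h(y)+r(x)\big),$$
with $g$ and $h$ non-constant. The slope $(b'h+r')/g'$ of $G_x$ does not depend on $x$, so $b$ and $r$ are affine functions of $g$. After a further affine change of $G$, two cases remain. In each, (6) determines $\rho^2$ up to a constant $\kappa\ne0$.

Case 1: $G=(g(x),\,h(y))$ and $\rho^2=\kappa h'/g'$.

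Case 2: $G=(g(x),\,g(x)h(y))$ and $\rho^2=\kappa g^2h'/g'$.

I first show that $h$ is affine in both cases. Give $x$ a generic mean and a variance $s$ tending to 0. The first column of $\operatorname{cov}(F,G)$ is $sg'E_y[F_x]+O(s^2)$. The second tends to a non-zero multiple of $\operatorname{cov}_y(F,h)$. Hence, for every Gaussian distribution of $y$,
$$\operatorname{cov}_y(F,h)\wedge E_y[\rho F_y]=0.$$
As a function of $y$, $\rho$ is rational and its square is a polynomial. So it is a polynomial of some degree $d$, and $\deg h=2d+1$. Comparing degrees in $y$ in $F_x=\rho F_y$ gives $d\le1$.

By Lemma 1(i), the curve $F(x,\cdot)$ is not flat. A linear change therefore gives its components distinct positive degrees. Lemma 3 excludes $d=1$, so $h$ is affine.

In Case 1, the symmetric argument shows that $g$ is affine. So $G$ is affine and $\rho$ is constant.

In Case 2, we may take $h=y$. Give $y$ a generic mean $\nu$ and variance $s$. Stein's identity $E[(y-\nu)\psi]=sE[\partial_y\psi]$ gives
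$$\operatorname{cov}(F,gy)=\nu\operatorname{cov}(F,g)+sE[gF_y].$$
Put $p=g/\rho$, so that $gF_y=pF_x$. Dividing the determinant by $s$ and letting $s\to0$ gives
$$\operatorname{cov}_x(F,g)\wedge E_x[pF_x]=0.$$
Since $p^2=g'/\kappa$, $p$ is a polynomial of some degree $d$, and $\deg g=2d+1$. Arrange that the components of $F(\cdot,\nu)$ have positive degrees $k<k'$. Because $F_y=(p/g)F_x$ is a polynomial, $k\ge d+2$. Therefore
$$(k+k'-3)(d+1)\ge2(d+1)^2>6d.$$
By Lemma 3, $d=0$. So $g$ is affine and $\rho$ is a constant multiple of $g$. Q.E.D.

**Lemma 5:** In the setting of Lemma 1(iv), $(F,G)$ has the form (3) or (4).

**Proof.** Let $C=F^{(1)}$, so that $\rho_{ij}=C_i/C_j$ and $\rho_{ij}=\rho_{ik}\rho_{kj}$. Call a pair of indices *tame* if it can be ordered as $(i,j)$ so that $\rho_{ij}$ is independent of $x_j$ and is a polynomial of degree at most 1 in $x_i$. I first show that every pair is tame. Tameness is expressed by one of two sets of rational identities, so it suffices to check it with the other variables fixed at generic values.

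Case 1: a pair $i,j$ with $G_i\wedge G_j\not\equiv0$. Set the other scales to zero and apply Lemma 4. The pair is tame, and $G_{ii}=G_{jj}=0$. By Lemma 1(ii), every index belongs to such a pair. So for all $i\ne j$, (5) becomes
$$G_{ii}=0,\qquad G_{ij}=\theta_{ij}G_j+\theta_{ji}G_i.\tag{7}$$

Case 2: a pair $i,k$ with $G_i\wedge G_k\equiv0$. By (7), the common direction of $G_i$ and $G_k$ is represented by a rational vector $v$ that depends on neither $x_i$ nor $x_k$. Choose $j$ with $w=v\wedge G_j\not\equiv0$. Equation (7) gives $\partial_iw=\theta_{ij}w$ and $\partial_kw=\theta_{kj}w$. So $\rho_{ij}/w$ is independent of $x_i$, and $\rho_{kj}/w$ is independent of $x_k$.

Write $x=x_i$ and $y=x_k$, and fix the other variables. Then $\rho_{ik}=\rho_{ij}/\rho_{kj}=p(y)/q(x)$ for rational functions $p,q$. Let $b$ be a component of $G$ that depends on both $x$ and $y$. By (7), $b$ is affine in each variable, and
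$$\partial_x\partial_yb=-\frac{q'}{q}\,\partial_yb-\frac{p'}{p}\,\partial_xb.$$
The left side is constant. The two terms on the right depend only on $x$ and only on $y$ respectively, so both are constant.

If $\partial_x\partial_yb=0$, then $p$ and $q$ have constant logarithmic derivatives. Being rational, they are constant, and the pair is tame.

Otherwise, translate the variables and scale $b$ so that $b=xy+\text{const}$. Then $p$ and $q$ are monomials, and
$$C_x=\kappa\,x^{m+1}y^m\,C_y$$
for an integer $m$ and a constant $\kappa\ne0$. Exchanging $x$ and $y$ replaces $m$ by $-m-1$, so assume $m\ge0$. Order monomials first by degree in $y$ and then by degree in $x$. If $m\ge1$, the leading monomial on the right exceeds that of $C$, while the one on the left does not. So $m=0$, and again the pair is tame.

Now let $d_i$ be the degree of $C$ in $x_i$. For a tame pair ordered as above, with the other variables fixed, $C$ is a polynomial in $x_j+\int\rho_{ij}\,dx_i$. Hence $d_i=d_j$ if $\rho_{ij}$ is constant in $x_i$, and $d_i=2d_j$ otherwise. Since this applies to every pair, the $d_i$ take at most two values.

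Suppose that they take one value. Each $\rho_{ij}$ is then independent of $x_i$ and $x_j$. It is independent of every other $x_k$ as well, because $\rho_{ij}=\rho_{ik}\rho_{kj}$. So $F$ is a polynomial in one linear form, and $G$ is affine by (7). This is (3).

Suppose that they take two values. Let $I$ contain the indices of higher degree, and $J$ the rest. For indices in the same one of these sets, the argument just given shows that $\rho$ does not depend on the variables in that set. It does not depend on the other set either:

- For $i,i'\in I$ and $j\in J$, the ratio $\rho_{ii'}=\rho_{ij}/\rho_{i'j}$ is independent of $x_j$.
- For $j,j'\in J$ and $i\in I$, both $\rho_{ij}$ and $\rho_{ij'}$ have degree 1 in $x_i$. The zero of each is a center of symmetry of $C$ as a polynomial in $x_i$. A non-constant polynomial has at most one such center, so $\rho_{jj'}=\rho_{ij'}/\rho_{ij}$ is independent of $x_i$.

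Thus $F$ is a polynomial in a linear form $K(x_I)$ and a linear form $M(x_J)$. By tameness, the ratio of $\partial F/\partial K$ to $\partial F/\partial M$ is a polynomial of degree 1 in $K$ alone. After translating $K$ and rescaling $M$, this ratio is $2K$. So $F=\gamma(K^2+M)$.

It follows that $\theta_{ij}=\partial_iK/K$ for $i\in I$ and $j\in J$, and that every other $\theta$ is zero. By (7), $G_j/K$ is a constant vector $v_j$ for each $j\in J$, and $G-K\sum_{j\in J}v_jx_j$ is an affine function of $x_I$. This is (4). Q.E.D.

**Proof of Theorem 3.** Condition (a) is sufficient by Theorem 2. For (b), let the shared errors be $x_i\sim N(\mu_i,t_i)$. Under (3), Stein's identity makes each $\operatorname{cov}(\bar F,x_i)$ a multiple of $E\gamma'(M)$.

Under (4), put $w=E[K\gamma'(K^2+M)]$. Let $x_i$ be an error on which $(K,U)$ depends, and $x_j$ one on which $(M,V)$ depends. Stein's identity gives
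$$\operatorname{cov}(\bar F,x_i)=2t_i(\partial_iK)\,w,\qquad \operatorname{cov}(\bar F,Kx_j)=\mu_j\operatorname{cov}(\bar F,K)+t_j(\partial_jM)\,w.$$
So every column of $\operatorname{cov}(\bar F,\bar G)$ is a multiple of $w$. By (1), the rank constraint holds for almost all parameter values, and by continuity it holds for all of them.

For necessity, use the two cases in the proof of Theorem 2. Case 1 gives (a). In Case 2, for almost every $\omega$, Lemmas 1 and 5 apply to generic projections of $\bar F$ and $\bar G$ to $\mathbb R^2$.

A generic projection has all its partial derivatives parallel exactly when the original map does. So, after a possible exchange, $\bar F_i=\rho_{ij}\bar F_j$, with ratios $\rho_{ij}$ that do not depend on the projections. In Lemma 5 these ratios alone determine which form occurs, and they determine $I,J,K,M$ up to normalization. They give $\bar F=\gamma(M)$ or $\bar F=\gamma(K^2+M)$.

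The conclusion about the second map says that its components lie in a fixed linear space of polynomials. It holds for generic projections of $\bar G$, and hence for $\bar G$. Q.E.D.
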